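# Manifold Structured Prediction at the Euclidean Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ridge regression is efficient and minimax optimal as soon as the regression function lies in the hypothesis space, however the bounded noise depends on the input. We ask whether the same can be achieved for outputs on a Riemannian manifold. We prove that no estimator minimizing an input-weighted sum of losses achieves it on any curved manifold. This class contains manifold structured prediction and Fréchet regression. Even for geodesic targets, it is limited to the rate $n^{-2/(p+2)}$ with $p$-dimensional inputs, and to a polylogarithmic rate with infinite-dimensional inputs. We then construct an estimator that does achieve it. For every bounded kernel it runs in time $O(n^5)$ and satisfies an oracle inequality of the ridge regression type, up to an additive term of order $\log n/n$. It applies to any smooth loss whose conditional risk has a nondegenerate minimum, and needs neither convexity nor an optimization oracle.

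## 1 Introduction

Kernel ridge regression has three properties that make it a reference method for real outputs. It runs in polynomial time, it attains the minimax rate [6], and it requires regularity of the regression function only. Directions, covariance matrices and histograms lie instead on Riemannian manifolds, where the regression function becomes the conditional Fréchet mean. The literature on such outputs follows two routes, and each gives up one of the three properties.

The first route predicts by minimizing a weighted sum of losses. Rudi, Ciliberto, Marconi and Rosasco [18], building on [8], prove an excess risk bound of order $n^{-1/4}$ for ridge regression weights, and leave guarantees for the minimization open. Fréchet regression [17, 19] and its kernel versions [3] have the same form. For the signed minimization problem, convergence to stationary points is shown in [24]. These rates assume that the *whole conditional law* of the output is regular in the input. Schötz [19, Remark 2] suspects that the smoothness required of the noise is an artifact of the proof.

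The second route minimizes the empirical risk over manifold valued maps [12, 20]. It models only the target, but the problem is not convex in general. The closest result to ours is due to Matteo, Stöcker and Tavakoli [16]. They obtain the Euclidean rates on the sphere when all outputs lie within $\pi/4$ of a base point, a region where they prove the objective to be convex. Their slow rate also covers infinite-dimensional spheres, which we do not treat.

We show that the limitation of the first route is real: nonzero curvature at a single point caps every choice of input-dependent weights at the rate for Lipschitz functions. Our main contribution is an estimator with all three properties, for every bounded kernel and in any finite output dimension. It learns the dynamics of an optimizer on the manifold and predicts from their stationary law. To our knowledge this is the first such guarantee beyond the cases where the empirical risk is convex.

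Section 2 introduces the problem and the estimator, Section 3 gives the upper and lower bounds, and Section 4 treats computation. Proofs not given in the text are in the appendix.

## 2 Manifold Valued Regression with a Regular Target

Let $\mathcal M$ be a complete connected Riemannian manifold with geodesic distance $d$, and let $\mathcal Y\subseteq\mathcal M$ be compact. We observe $n$ independent samples $(x_i,y_i)$ from a law $\rho$ on $\mathcal X\times\mathcal Y$. For a loss $\ell$, the risk and the conditional risk are

$$\mathcal E(f)=\int\ell(f(x),y)\,d\rho(x,y),\qquad F_x(z)=\int\ell(z,y)\,d\rho(y|x).$$

The target $f^*(x)$ is the minimizer of $F_x$. The main example is $\ell=d^2$.

Fix a compact neighborhood $\mathcal Z_0$ of $\mathcal Y$ and a compact neighborhood $\mathcal Z$ of $\mathcal Z_0$. On a closed manifold all three sets may equal $\mathcal M$. Fix also a smooth embedding $\iota$ of a neighborhood of $\mathcal Z$ into the unit ball of $\mathbb R^D$. It need not be isometric: ambient coordinates and normal coordinates are both allowed, after scaling. We identify points and tangent vectors with their images, and $|\cdot|$ is the Euclidean norm. On $\mathcal Z$, the quantities $|z-z'|$ and $d(z,z')$ are comparable.

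Let $k$ be a measurable positive definite kernel on $\mathcal X$ with $k(x,x)\le1$ and separable reproducing kernel Hilbert space (RKHS) $\mathcal F$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of its covariance operator under the input law. The problem is *well specified* if $f^*\in\mathcal F^D$. With normal coordinates and a linear kernel, this is geodesic regression with a given base point.

### 2.1 Weighted Estimators

**Definition 1.** A *weighted estimator* is a measurable rule

$$\tilde f(x)\in\operatorname*{argmin}_{z\in\mathcal Y}\sum_{i=1}^n\alpha_i(x)\,\ell(z,y_i),\tag{1}$$

where $\alpha(x)\in\mathbb R^n\setminus\{0\}$ is any function of $x,x_1,\dots,x_n$ and of auxiliary independent randomness.

The estimator of [18] takes $\alpha(x)$ from kernel ridge regression. Its rate requires $x\mapsto\mathbb E[h(y)|x]$ to lie in $\mathcal F$ for every $h$ in a Sobolev space on $\mathcal M$. We place no condition on how $\rho(\cdot|x)$ varies with $x$, other than through $f^*$.

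### 2.2 Construction of the Estimator

Let $\mathcal A\subset\mathcal Y$ be a finite set of anchors. Consider a particle on $\mathcal Z$ that drifts along the tangential part of a field $u:\mathcal Z\to\mathbb R^D$ and jumps to $a\in\mathcal A$ at rate $r_a(z)>0$. In equilibrium, no function of its position decreases on average. Section 4 turns this remark into a finite procedure, the *decoder*, which returns a finitely supported law $\pi$ with

$$\int\Big(-\langle\nabla\ell(z,y),u(z)\rangle+\sum_{a\in\mathcal A}r_a(z)\big(\ell(z,y)-\ell(a,y)\big)\Big)d\pi(z)\le\frac1n\quad\text{for all }y\in\mathcal Y.\tag{2}$$

Here $\nabla\ell(z,y)\in T_z\mathcal M$ is the gradient in $z$ for the Euclidean inner product, or a supergradient (Assumption 1). It is set to zero outside $\mathcal Z_0$.

We learn $u$ and $r_a$ as functions of $x$, by moving them toward dynamics that would have lowered the past losses. By (2), the current dynamics never improve appreciably on the current prediction. It will follow that no fixed dynamics in the model improve much on the sequence of predictions. This includes dynamics leading to $f^*$, so the predictions must be close to $f^*$.

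The parameters are $\varepsilon\in(0,1]$, an integer $q$, and $\lambda\ge2$. Let $\mathcal A$ be an $\varepsilon$-net of $(\mathcal Y,|\cdot|)$, and put $N=|\mathcal A|$ and $\eta=\varepsilon^2/4$. Let $\Phi(x,z)$ be the feature map of the kernel

$$2^{-q-1}\big(1+k(x,x')\big)^q\big(1+\langle z,z'\rangle\big),$$

so that $0<\|\Phi\|\le1$. For $W=(w,\beta)\in\mathcal F^D\oplus\mathbb R$, put $u_W(x,z)=w(x)-\beta z$. Start from $\theta_0=0$, $\Sigma_0=\lambda I$ and $\Theta_{0,a}=0$, and repeat for $t=1,\dots,n$:

1. Set $W_t=\Sigma_{t-1}^{-1}\theta_{t-1}$ and $r_{t,a}(x,z)=\frac\eta n\langle\Phi(x,z),e^{\Theta_{t-1,a}}\Phi(x,z)\rangle$. Let $\pi_t(\cdot|x)$ be the output of the decoder for the field $u_{W_t}(x,\cdot)$ and the rates $r_{t,a}(x,\cdot)$.

2. Write $\pi_t[\cdot]$ for the average over $z\sim\pi_t(\cdot|x_t)$. Define a vector $g_t$ and operators $G_{t,a}$ by
$$\langle g_t,W\rangle=-\pi_t\big[\langle\nabla\ell(z,y_t),u_W(x_t,z)\rangle\big],$$
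$$G_{t,a}=\eta\,\pi_t\big[(\ell(z,y_t)-\ell(a,y_t))\,\Phi(x_t,z)\otimes\Phi(x_t,z)\big].$$

3. Update $\theta_t=\theta_{t-1}+g_t$, $\ \Sigma_t=\Sigma_{t-1}+g_t\otimes g_t$ and $\Theta_{t,a}=\Theta_{t-1,a}+\log(I+G_{t,a})$.

With $\mathrm{Proj}_{\mathcal Y}$ a measurable Euclidean nearest point map, the estimator is

$$\hat f(x)=\mathrm{Proj}_{\mathcal Y}\Big(\frac1n\sum_{t=1}^n\int z\,d\pi_t(z|x)\Big).\tag{3}$$

The building blocks come from earlier work. Predicting at a fixed point of a learned correction underlies defensive forecasting [23] and swap regret algorithms [5, 13]. Randomized fixed points for kernel valued tests appear in [11]. The update of $W_t$ is that of the second-order perceptron [7], and the update of $\Theta_{t,a}$ is a matrix exponentiated gradient step [22]. The rates $r_{t,a}$ are kernel sums of squares [15]. What we add is the combination of drift and jumps, and the proof that jump rates of fixed degree remove the nonconvexity at a cost of order $\log n/n$.

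## 3 Learning Rates on Manifolds

**Assumption 1 (Loss).** The loss is continuous on $\mathcal Z\times\mathcal Y$, with $|\ell|\le1$. There are $\varrho\in(0,1]$ and a Borel map $\nabla\ell(z,y)\in T_z\mathcal M$ with $|\nabla\ell|\le1$ such that, for $z\in\mathcal Z_0$ and $v\in T_z\mathcal M$ with $|v|\le\varrho$, we have $\mathrm{Exp}_zv\in\mathcal Z$ and

$$\ell(\mathrm{Exp}_zv,y)\le\ell(z,y)+\langle\nabla\ell(z,y),v\rangle+|v|^2 .$$

Every smooth loss satisfies this after multiplication by a constant. So does $d^2$, even across the cut locus, because it is uniformly semiconcave on compact sets [9, Sec. 3].

**Assumption 2 (Nondegenerate minimum).** There is $\mu\in(0,1]$ such that, for almost every $x$, we have $f^*(x)\in\mathcal Y$ and

$$F_x(z)-F_x(f^*(x))\ge\mu\,|z-f^*(x)|^2\quad\text{for all }z\in\mathcal Z.$$

Moreover, the geodesic ball of radius $\mu$ about $f^*(x)$ lies in $\mathcal Z_0$, and $F_x$ has $C^3$ norm at most $1/\mu$ on it.

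The displayed condition is the usual variance inequality. It allows $F_x$ to have many local minima. For the geodesic loss, the assumption follows from the geometry in the standard situations.

**Proposition 1.** *Let the sectional curvatures be at most $\kappa$, where $\kappa\ge0$, and let $r<\frac12\min\{\mathrm{inj}\,\mathcal M,\pi/\sqrt\kappa\}$. A multiple of $d^2$ satisfies Assumptions 1 and 2, with constants independent of $\rho$, in each of the following cases.*

*(a) $\mathcal Y$ is a compact convex subset of a Hadamard manifold, and $\rho$ is arbitrary.*

*(b) $\mathcal Y$ is a closed ball of radius $r$, and $\rho$ is arbitrary.*

*(c) $\mathcal Y=\mathcal M$ is closed, and each $\rho(\cdot|x)$ is supported in a ball of radius $r$ whose center may depend on $x$.*

These cases include the three geometries used in [18]: positive definite matrices, the Fisher simplex (which lies in a spherical cap) and the circle. In case (c) the target may cover the whole manifold.

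**Theorem 2 (Euclidean rates in polynomial time).** *Under Assumptions 1 and 2 there are $\varepsilon$, $q$ and $C$, depending only on $\mathcal M,\mathcal Y,\mathcal Z_0,\mathcal Z,\iota$ and $\mu$, with the following property. Let $n\ge2$, $\lambda\ge2$ and $\tau>0$, and let $f\in\mathcal F^D$ satisfy $|f|\le2$ almost everywhere. With probability at least $1-2e^{-\tau}$,*

$$\mathcal E(\hat f)-\mathcal E(f^*)\le C\Big[\|f-f^*\|_{L^2}^2+\frac{\lambda(1+\|f\|^2)}n+\frac1n\sum_j\log\Big(1+\frac{n\sigma_j}\lambda\Big)+\frac{(1+\|f\|)^{2q}\log n+\tau}n\Big],\tag{4}$$

*where $\|f\|$ is the norm in $\mathcal F^D$. Training, and each prediction, take $O(n^5)$ operations.*

The first three terms are the approximation error, bias and variance familiar from ridge regression with the kernel $k$ itself. The power $(1+k)^q$ affects only the last term. The constants do not depend on $\mathcal X$, on $k$ or on the input law. The theorem also applies to $\mathcal M=\mathbb R$ with a smooth nonconvex loss.

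*Outline of the proof.* The full argument is in Appendix B.

**Step 1: Fixed-degree dynamics lead to the target.** Near $f^*(x)$, the drift $f^*(x)-z$ lowers $F_x$ at a speed of order $|z-f^*(x)|^2$. Far from it the drift may fail, but a jump to an anchor near $f^*(x)$ succeeds. The jump rates need only constant accuracy, so they can be taken to be sums of squares of polynomials of fixed degree in $(f^*(x),z)$.

**Step 2: Stationarity controls a potential.** Inequality (2) bounds the growth of a potential with a quadratic part for the drift and a trace exponential part for the jumps.

**Step 3: The jumps are cheap.** The quadratic part limits the gain of the drift of Step 1 to a log-determinant of $k$. The exponential part limits the gain of the jumps to $O(\log n)$, whatever the dimension of the feature space. Comparing with Step 1 gives (4).

### 3.1 Minimax Optimality

**Corollary 3.** *Under Assumptions 1 and 2, suppose $f^*\in\mathcal F^D$. The expected excess risk of $\hat f$ is*

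- *$O(n^{-1/2})$ for every kernel, with $\lambda=2\sqrt n$;*
- *$O(n^{-b/(b+1)})$ if $\sigma_j=O(j^{-b})$ for some $b>1$, with $\lambda=2n^{1/(b+1)}$;*
- *$O(\log n/n)$ if $k$ has finite rank, with $\lambda=2$.*

*Proof.* Take $f=f^*$ in (4) and integrate over $\tau$. In the three cases the sum over $j$ is at most $n/\lambda$, $O((n/\lambda)^{1/b})$ and $O(\log n)$ respectively. ∎

The exponents cannot be improved. Say that $\iota$ is *normal at $o$* if $\iota\circ\mathrm{Exp}_o$ is linear near $0$. Take $\ell=d^2$ and such an interior point $o$ of $\mathcal Y$, and put the outputs on a short geodesic through $o$. Their Fréchet mean is then the ordinary mean along the geodesic, so the problem contains bounded scalar regression in $\mathcal F$. The lower bound $n^{-b/(b+1)}$ of [6, Thm. 2] for $\sigma_j\asymp j^{-b}$ therefore applies. Letting $b\downarrow1$ shows that the exponent $1/2$ is sharp for general kernels.

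### 3.2 Limits of Weighted Estimators

We write $x^j$ for the $j$-th coordinate of $x$.

**Theorem 4 (Curvature forces saturation).** *Let $\ell=d^2$, and suppose that some sectional curvature is nonzero at an interior point $o$ of $\mathcal Y$. There are $c>0$ and a geodesic $\gamma:[0,1]\to\mathcal Y$ starting at $o$ with the following property. For all $n,p\ge1$, all $\delta\in(0,1]$ and every weighted estimator $\tilde f$, there is a law $\rho$ with inputs uniform on $[0,1]^p$ and target $f^*(x)=\gamma(\delta x^j)$ for some $j\le p$, such that*

$$\mathbb E\,\mathcal E(\tilde f)-\mathcal E(f^*)\ge c\,\delta^2p^{-6}\,n^{-2/(p+2)}.$$

*All these laws satisfy Assumption 2 with the same $\mu$.*

The proof is in Appendix C. On a curved manifold, the Hessian of $F_x$ at its minimum depends on the noise. It acts as a hidden weight on each sample, and a rough hidden weight destroys the cancellation of first-order bias. On a convex subset of Euclidean space the Hessian is constant, and projected ridge regression with an intercept is a weighted estimator. The curvature hypothesis is therefore necessary.

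**Corollary 5.** *In the setting of Theorem 4, consider the worst expected excess risk over laws with uniform inputs, Assumption 2 for a small fixed $\mu$, and $\|f^*\|\le R$ for a large fixed $R$.*

*(a) For $\mathcal F=H^s([0,1]^p)$ with $s>p/2$, it is $O(n^{-2s/(2s+p)})$ for $\hat f$, and at least $cn^{-2/(2+p)}$ for every weighted estimator.*

*(b) For $\mathcal X=[0,1]^{\mathbb N}$, $k(x,x')=\frac12\sum_jj^{-2}x^jx'^j$ and $\iota$ normal at $o$, it is $O(n^{-2/3})$ for $\hat f$, and at least $c(\log n)^{-8}$ for every weighted estimator.*

*Proof.* For (a), use $\delta=1$ and $b=2s/p$. For (b), the covariance operator is a rank one perturbation of $\mathrm{diag}(j^{-2}/24)$, so $b=2$. Apply Theorem 4 with $p=\lceil\log n\rceil$ and $\delta=1/p$, treating the remaining coordinates as auxiliary randomness. The targets have bounded norm because $\|\delta x^j\|_{\mathcal F}=\sqrt2\,j/p$. ∎

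**Remark 1.** The proof of Theorem 4 also covers local minimizers and stationary points of (1). It covers the grid design $x_i=i/n$ of [19] as well, so smoothness of the target cannot replace the hypothesis on the conditional density made there. It does not cover weights that are tuned using the outputs.

## 4 Algorithm and Computational Cost

### 4.1 Decoding without Minimization

Put $B=n+2+4N$, $h=\varrho/(4B^2n)$ and $J=\lceil16B^2n^2/\varrho\rceil$. Suppose that $|u|\le B$ and $r:=\sum_ar_a\le B$. Lemma 10 shows that this holds in every round. Let $\Pi_z$ be the orthogonal projection on $T_z\mathcal M$. Define $T(z)=\mathrm{Exp}_z(h\Pi_zu(z))$ on $\mathcal Z_0$, and $T(z)=z$ elsewhere.

Consider the Markov chain on $\mathcal A\times\{0,\dots,J-1\}$ whose state $(a,j)$ has position $z_{a,j}=T^j(a)$. From $(a,j)$ it moves to $(b,0)$ with probability $hr_b(z_{a,j})$, for each $b\in\mathcal A$. Otherwise it moves to $(a,j+1\bmod J)$. The rates are positive, so the stationary law $\pi$ is unique. The decoder returns the law of the position under $\pi$.

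**Lemma 6.** *The output of the decoder satisfies (2).*

*Proof.* Stationarity gives $\pi(a,j)=\pi(a,0)\,w_{a,j}$, where $w_{a,j}=\prod_{i<j}(1-hr(z_{a,i}))$. This decreases in $j$, so $\pi\{j=J-1\}\le1/J$.

Fix $y$ and omit it from the notation. By Assumption 1, a move without a jump changes $\ell$ by at most $h\langle\nabla\ell,u\rangle+h^2B^2+2\cdot\mathbf 1_{j=J-1}$. Such a move has probability $1-hr\in[1-hB,1]$. The expected change of $\ell$ in one step is therefore at most

$$h\Big(\langle\nabla\ell(z),u(z)\rangle+\sum_br_b(z)(\ell(b)-\ell(z))\Big)+2h^2B^2+2\cdot\mathbf 1_{j=J-1}.$$

Under $\pi$ the expected change is zero. Hence the left side of (2) is at most $2hB^2+2/(hJ)\le1/n$. ∎

### 4.2 Running Time

We count real arithmetic operations and evaluations of $k$, $\ell$, $\nabla\ell$, $\Pi_z$, $\mathrm{Exp}$ and $\mathrm{Proj}_{\mathcal Y}$. A symmetric eigendecomposition is charged cubic cost.

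The vector $(\pi(a,0))_a$ is proportional to the stationary vector of the $N\times N$ stochastic matrix with entries $\sum_{j<J}w_{a,j}hr_b(z_{a,j})+\mathbf 1_{a=b}w_{a,J}$. For fixed $x$, the field and the rates are polynomials of degree at most two in $z$. One call to the decoder thus costs $O(J)=O(n^4)$.

The vectors $g_t$ and the ranges of the $G_{t,a}$ span spaces of dimension $O(n)$, with Gram matrices given by $k$. The linear algebra therefore costs $O(n^3)$ per round. Summing over $n$ rounds proves the time bound in Theorem 2. The implied constant depends on $D$, $N$ and $\varrho$.

### 4.3 The Dependence on the Norm of the Target

The exponent $q$ in (4) depends on the embedded manifold. Such a dependence is unavoidable in the statistical query model [14], where a query returns the mean of a function bounded by $1$ up to an error $\zeta$.

**Proposition 7.** *For every $m\ge2$ there is an embedding $\iota$ of $\mathcal M=\mathbb R$ in $\mathbb R^3$ with the following property. Let $\mathcal Y=[-1,1]$ and $\ell=d^2$, with uniform inputs on $\{\pm1\}^p$ and $k(x,x')=\langle x,x'\rangle/p$. Suppose that a deterministic algorithm with $Q$ queries reaches excess risk below $1/16$ whenever $\|f^*\|\le R=\sqrt p$. Then $Q\zeta^{-2}\ge(\binom pm-16)/p$, which is of order $R^{2m-2}$.*

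## 5 Conclusions

When the conditional risk has a nondegenerate minimum, manifold valued regression admits the minimax rates of scalar kernel regression in polynomial time, with regularity assumed of the target alone. Weighted Fréchet means cannot reach these rates in the presence of curvature.

The results are theoretical, and we have run no experiments. The running time is too high for direct use. The algorithm needs a lower bound on $\mu$, and the number of anchors grows exponentially with the dimension of $\mathcal M$. It remains open whether the constants can be made polynomial in that dimension for positive definite matrices. It is also open whether the local smoothness in Assumption 2 can be dropped when the noise reaches the cut locus of the target.

# Appendix

- A: the assumptions for the geodesic loss (Proposition 1).
- B: the oracle inequality (Theorem 2).
- C: the lower bound for weighted estimators (Theorem 4).
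- D: the statistical query bound (Proposition 7).

## A Proof of Proposition 1

Assumption 1 was discussed in Section 3. In case (a), take $\kappa=0$ and $r=\operatorname{diam}\mathcal Y$. In all cases, each conditional law $\nu$ is then supported in a closed ball $\bar B(o,r)$ with $r<\frac12\min\{\mathrm{inj}\,\mathcal M,\pi/\sqrt\kappa\}$.

For such a law, $F=\int d^2(\cdot,y)\,d\nu(y)$ has a unique minimizer $w$ on $\mathcal M$, and $w$ lies in the ball [1, Thm. 2.1]. In case (a), $w$ lies in the closed convex hull of the support [21]. Thus $w\in\mathcal Y$ in all cases. The support is within distance $2r<\mathrm{inj}\,\mathcal M$ of $w$, so $F$ has uniformly bounded $C^3$ norm on a ball of fixed radius about $w$.

If $\kappa=0$, then $\mathrm{Hess}\,F(w)\ge2$. Otherwise scale to $\kappa=1$ and argue as in [1]. Let $a=d(w,o)$ and $b=d(w,y)$, and let $\theta$ be the angle at $w$ between $o$ and $y$. Rauch comparison in $\bar B(w,2r)$ gives

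$$\cos r\le\cos d(o,y)\le\cos a\cos b+\sin a\sin b\cos\theta.$$

Multiply by $b/\sin b\ge1$ and integrate. The last term vanishes because $\int\log_wy\,d\nu=0$. Hence $\int b\cot b\,d\nu\ge\cos r$, and Hessian comparison gives $\mathrm{Hess}\,F(w)\ge2\cos r>0$.

Quadratic growth therefore holds uniformly for $d(z,w)\le r_0$, with some fixed $r_0>0$. The triples $(\nu,w,z)$ as above with $z\in\mathcal Z$ and $d(z,w)\ge r_0$ form a compact set, for the weak topology on $\nu$. On this set $F(z)-F(w)$ is continuous and positive, hence bounded away from zero. ∎

## B Proof of Theorem 2

**Notation.** Constants $C$ depend only on the objects listed in the theorem. We write $\nabla F_x(z)=\int\nabla\ell(z,y)\,d\rho(y|x)$, and $\|\cdot\|_1$ for the trace norm.

### B.1 Auxiliary Results

**Lemma 8.** *There is $C_1$ such that, for almost every $x$ and all $z\in\mathcal Z$, with $w=f^*(x)$ and $\delta=|z-w|$,*

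$$F_x(z)-F_x(w)\le C_1\delta^2,\qquad|\nabla F_x(z)|\le C_1\delta,\qquad\langle\nabla F_x(z),z-w\rangle\ge2\mu\delta^2-C_1\delta^3.$$

*Proof.* All the quantities are bounded, so it suffices to treat $\delta$ below a fixed small constant. Integrating Assumption 1 shows that $\nabla F_x(z)$ is a supergradient of $F_x$. Since $F_x$ is differentiable near $w$, it is the gradient there. The gradient vanishes at $w$, which gives the first two bounds.

Let $\gamma:[0,1]\to\mathcal M$ be the minimizing geodesic from $w$ to $z$, and put $\psi=F_x\circ\gamma$. Then $\psi'(0)=0$ and $\psi'''=O(\delta^3)$. Hence

$$\psi'(1)=2(\psi(1)-\psi(0))+O(\delta^3)\ge2\mu\delta^2-C\delta^3.$$

Finally $z-w=\gamma'(1)+O(\delta^2)$ in $\mathbb R^D$, so $\langle\nabla F_x(z),z-w\rangle=\psi'(1)+O(\delta^3)$. ∎

We now fix the parameters. Put $\Lambda=C_1^2/\mu^2$, and choose $\varepsilon\le1$ with $\Lambda(5C_1+2)\varepsilon^2\le\mu/2$. Take a continuous partition of unity on $\mathcal Y$ subordinate to the balls of radius $2\varepsilon$ about the anchors. Approximating its square roots uniformly gives polynomials $\phi_a$ on $\mathbb R^D$ such that, for all $w\in\mathcal Y$,

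$$\tfrac12\le\sum_a\phi_a(w)^2\le2,\qquad\sum_a\phi_a(w)^2|a-w|^2\le5\varepsilon^2.\tag{5}$$

Let $q=1+\max_a\deg\phi_a$. For $z\in\mathcal Z$, $y\in\mathcal Y$ and $w\in\mathbb R^D$ with $|w|\le2$, define

$$\Gamma(z,w,y)=\langle\nabla\ell(z,y),z-w\rangle+|z-w|^2\Big(\Lambda\sum_a\phi_a(w)^2\big(\ell(z,y)-\ell(a,y)-\varepsilon^2\big)-\frac\mu2\Big).$$

**Lemma 9.** *We have $|\Gamma(z,w,y)|\le C|z-w|$ and, for almost every $x$,*

$$\int\Gamma(z,w,y)\,d\rho(y|x)\ge\frac\mu4|z-f^*(x)|^2-C|w-f^*(x)|^2.$$

*Proof.* The first bound is immediate. Call the integral $\bar\Gamma(w)$, and put $w^*=f^*(x)$ and $\delta=|z-w^*|$. Assumption 2, Lemma 8 and (5) give

$$\sum_a\phi_a(w^*)^2\big(F_x(z)-F_x(a)-\varepsilon^2\big)\ge\tfrac12\mu\delta^2-(5C_1+2)\varepsilon^2.$$

Since $\frac12\Lambda\mu\delta^2-C_1\delta\ge-C_1^2/(2\Lambda\mu)=-\mu/2$, we obtain

$$\bar\Gamma(w^*)\ge\delta^2\Big(2\mu-C_1\delta+\tfrac12\Lambda\mu\delta^2-\tfrac\mu2-\tfrac\mu2\Big)\ge\tfrac\mu2\delta^2.$$

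Let $e=|w-w^*|$. On the segment from $w^*$ to $w$, the gradient of $\bar\Gamma$ has norm at most $C(\delta+e)$, because $|\nabla F_x(z)|\le C_1\delta$. Thus $\bar\Gamma(w)\ge\frac\mu2\delta^2-C(\delta+e)e\ge\frac\mu4\delta^2-C'e^2$. ∎

Put $V_t=\langle\theta_t,\Sigma_t^{-1}\theta_t\rangle$ and $s_t=\langle g_t,\Sigma_{t-1}^{-1}g_t\rangle$. Since $|u_W|\le\sqrt2\|W\|$, we have $\|g_t\|^2\le2$ and $s_t\le1$. Also $\|G_{t,a}\|_1\le2\eta\le\frac12$. The logarithms in the algorithm are therefore defined, and $\|\Theta_{t,a}\|_1\le n$.

**Lemma 10.** *The bounds required by the decoder hold in every round and for every $x$. For every $t\le n$,*

$$V_t+\frac2n\sum_a\|e^{\Theta_{t,a}}\|\le\sum_{i\le t}s_i+2+4N\le B.\tag{6}$$

*Proof.* We use induction on $t$, the case $t=0$ being clear. Suppose (6) holds up to time $t-1$. Then $|u_{W_t}|^2\le2V_{t-1}/\lambda\le B$ and $\sum_ar_{t,a}\le B$, so (2) applies in round $t$.

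Since $\Sigma_t\succeq\Sigma_{t-1}$,

$$V_t\le V_{t-1}+2\langle g_t,W_t\rangle+s_t.$$

Let $U_{t,a}=\operatorname{tr}(e^{\Theta_{t,a}}-I)$. Apply the Golden–Thompson inequality on a finite-dimensional space containing the ranges of $\Theta_{t-1,a}$ and $G_{t,a}$. This gives

$$U_{t,a}-U_{t-1,a}\le\operatorname{tr}(e^{\Theta_{t-1,a}}G_{t,a})=n\,\pi_t\big[r_{t,a}(x_t,z)(\ell(z,y_t)-\ell(a,y_t))\big].$$

By (2), the potential $V_t+\frac2n\sum_aU_{t,a}$ increases by at most $s_t+2/n$ in round $t$. It starts at zero, so it is at most $\sum_{i\le t}s_i+2$.

Finally, applying $e^s-1\ge s$ to all eigenvalues except the largest gives $U_{t,a}\ge\|e^{\Theta_{t,a}}\|-1-n$. This proves (6). ∎

**Lemma 11.** *Let $f$ be as in Theorem 2, and put $\xi_t=\pi_t[\Gamma(z,f(x_t),y_t)]$. Almost surely,*

$$\sum_{t\le n}\xi_t\le C\Big(\sum_{t\le n}s_t+\lambda(1+\|f\|^2)+(1+\|f\|)^{2q}\log n\Big).$$

*Proof.* **Step 1: The drift.** For every $W$ we have $2\langle\theta_n,W\rangle-\langle W,\Sigma_nW\rangle\le V_n$. Take $W=\mu\,(f,1)$. Note that

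$$\langle g_t,(f,1)\rangle=\pi_t\big[\langle\nabla\ell(z,y_t),z-f(x_t)\rangle\big],$$

and that the square of this number is at most $\pi_t[|z-f(x_t)|^2]$. Dividing by $2\mu$ gives

$$\sum_t\pi_t\Big[\langle\nabla\ell(z,y_t),z-f(x_t)\rangle-\frac\mu2|z-f(x_t)|^2\Big]\le\frac{V_n}{2\mu}+\frac{\lambda\mu}2(1+\|f\|^2).\tag{7}$$

**Step 2: The jumps.** By (6), $\Theta_{n,a}\preceq\log(nB)\,I$. For self-adjoint $G$ with $\|G\|\le\frac12$, we have $\log(I+G)\succeq G-G^2$. For any vector $v$, Jensen's inequality gives $\|G_{t,a}v\|^2\le4\eta^2\pi_t[\langle v,\Phi(x_t,z)\rangle^2]$. Since $4\eta=\varepsilon^2$, it follows that

$$\sum_t\pi_t\Big[\langle v,\Phi(x_t,z)\rangle^2\big(\ell(z,y_t)-\ell(a,y_t)-\varepsilon^2\big)\Big]\le\frac{\log(nB)}\eta\|v\|^2.\tag{8}$$

For $i\le D$, consider the function $\phi_a(f(x))(f_i(x)-z_i)$. It is a fixed linear combination of products of at most $q$ components of $f$ and one affine function of $z$. By the sum and product rules for reproducing kernels [2], it equals $\langle v_{a,i},\Phi(x,z)\rangle$ for some $v_{a,i}$ with $\|v_{a,i}\|\le C(1+\|f\|)^q$.

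Apply (8) to each $v_{a,i}$, sum over $a$ and $i$, multiply by $\Lambda$ and add (7). The left side is $\sum_t\xi_t$, and (6) bounds $V_n$. ∎

**Lemma 12.** *With probability at least $1-e^{-\tau}$,*

$$\sum_{t\le n}s_t\le C\Big(\sum_j\log(1+n\sigma_j/\lambda)+\log n+\tau\Big).$$

*Proof.* Since $s_t\le1$, we have $\sum_ts_t\le2\sum_t\log(1+s_t)=2\log\det(\Sigma_n/\lambda)$. Let $K$ be the Gram matrix of $k$ on the inputs. The bound $\langle g_t,(w,\beta)\rangle^2\le2|w(x_t)|^2+2\beta^2$ gives

$$\log\det(\Sigma_n/\lambda)\le D\log\det(I+2K/\lambda)+\log(1+n).$$

Expand $k(x,\cdot)$ in an eigenbasis of the covariance operator. By the Cauchy–Binet formula, a principal minor of $K$ of order $m$ has expectation $m!\,e_m(\sigma)$, where $e_m$ is the elementary symmetric function. Therefore

$$\mathbb E\det(I+2K/\lambda)=\sum_m\binom nm m!\,(2/\lambda)^me_m(\sigma)\le\prod_j(1+2n\sigma_j/\lambda).$$

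Markov's inequality concludes the proof. ∎

### B.2 Proof of the Theorem

Put $a_f=\|f-f^*\|_{L^2}^2$ and

$$\Delta_t=\iint|z-f^*(x)|^2\,d\pi_t(z|x)\,d\rho(x).$$

The map $x\mapsto\pi_t(\cdot|x)$ depends only on the first $t-1$ samples. Let $\mathbb E_{t-1}$ denote expectation given these samples. By Lemma 9,

$$|\xi_t|\le C,\qquad\mathbb E_{t-1}\xi_t\ge\tfrac\mu4\Delta_t-Ca_f,\qquad\mathbb E_{t-1}\xi_t^2\le C(\Delta_t+a_f).$$

Use $e^{-s}\le1-s+s^2$ for $|s|\le1$. For a small enough constant $c>0$, this gives

$$\mathbb E_{t-1}e^{-c\xi_t}\le\exp(-c\mu\Delta_t/8+Ca_f).$$

Hence $\exp\sum_{i\le t}(c\mu\Delta_i/8-Ca_f-c\xi_i)$ is a supermartingale. By Markov's inequality, with probability at least $1-e^{-\tau}$,

$$\sum_t\Delta_t\le C\Big(\sum_t\xi_t+na_f+\tau\Big).$$

Since $f^*(x)\in\mathcal Y$, the projection in (3) at most doubles the distance to $f^*(x)$. Lemma 8 and Jensen's inequality then give

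$$\mathcal E(\hat f)-\mathcal E(f^*)\le\frac{4C_1}n\sum_t\Delta_t.$$

Lemmas 11 and 12 now yield (4). The running time was established in Section 4.2. ∎

## C Proof of Theorem 4

Lower bounds over all linear rules are classical for real outputs [10], where they come from irregular targets. Here the target is smooth and the irregularity is placed in the noise.

**Notation.** Symbols introduced in this section are local to it. Constants $c,C>0$ depend only on $\mathcal M$, $\mathcal Y$ and $o$.

### C.1 A Family of Laws with the Same Mean

Let $e_1,\dots,e_m$ be an orthonormal basis of $T_o\mathcal M$ such that the plane $(e_1,e_2)$ has sectional curvature $\kappa_0\ne0$. For small $\epsilon>0$, put

$$S=\{o\}\cup\{\mathrm{Exp}_o(\pm\epsilon e_i):i\le m\}.$$

We take $\epsilon$ so small that $U=B(o,4\epsilon)$ is a convex ball contained in $\mathcal Y$, on which each $d^2(\cdot,s)$, $s\in S$, is smooth with Hessian between $1$ and $3$. We write $\mathbf e_s$ for the basis vectors of $\mathbb R^S$.

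**Lemma 13.** *For small enough $\epsilon$, there are a geodesic $\gamma:[0,1]\to B(o,\epsilon)$ with $\gamma(0)=o$ and smooth maps $P,Q:[0,1]\to\mathbb R^S$ with the following properties. Put $l_s(t)=-\frac12\frac{d}{dt}d^2(\gamma(t),s)$.*

*(i) For $|\chi|\le1$, the vector $P(t)+\chi Q(t)$ is a probability on $S$. Its Fréchet function is minimized at $\gamma(t)$, with uniform quadratic growth on bounded sets.*

*(ii) Under each of these laws, and for every $t'\in[0,1]$, the variance of $s\mapsto l_s(t')$ is at least $c$.*

*(iii) $l(t)\cdot Q(u)=(u-t)\,G(t,u)$, where $G$ is smooth and nowhere zero on $[0,1]^2$.*

*Proof.* Start with $\gamma(t)=\mathrm{Exp}_o(te_1)$. The linear map

$$L_tv=\Big(\sum_sv_s,\ \sum_sv_s\log_{\gamma(t)}s\Big)$$

is onto at $t=0$, hence for small $t$. Let $P(t)$ be the orthogonal projection of the uniform probability on $L_t^{-1}(1,0)$. Let $Q(t)$ be the orthogonal projection on $\ker L_t$ of

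$$Q_0=\frac1{4|S|}\big(\mathbf e_{\mathrm{Exp}_o(\epsilon e_2)}+\mathbf e_{\mathrm{Exp}_o(-\epsilon e_2)}-2\mathbf e_o\big).$$

Both projections leave their arguments unchanged at $t=0$. So for small $t$, the vector $P(t)+\chi Q(t)$ is a probability with entries bounded below, and $\gamma(t)$ is a critical point of its Fréchet function. That function is strongly convex on $U$. It is at most $4\epsilon^2$ at $\gamma(t)$ and at least $9\epsilon^2$ outside $U$. This proves (i). Part (ii) holds for small parameters because $l(0)$ has the entries $\pm\epsilon$.

Since $l(t)\cdot Q(t)=0$, the quotient $G$ is smooth, and

$$G(0,0)=-l'(0)\cdot Q_0=\sum_s(Q_0)_s\,\mathrm{Hess}_o\big(\tfrac12d^2(\cdot,s)\big)(e_1,e_1).$$

This Hessian equals $1$ for $s=o$. By the Jacobi equation, it equals $1-\kappa_0\epsilon^2/3+O(\epsilon^3)$ for $s=\mathrm{Exp}_o(\pm\epsilon e_2)$. Hence $G(0,0)\neq0$ for small $\epsilon$. Restrict $t$ to a short interval and rescale it to $[0,1]$. ∎

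### C.2 Proof of the Theorem

Put $b=n^{-1/(p+2)}$. For $\nu\in\mathbb Z^p$, put $a_\nu=\prod_j(1+p\nu_j^2)^{-1}$, so that $\sum_\nu a_\nu\le e^4$. Draw independently

- $j$ uniform on $\{1,\dots,p\}$,
- $\xi\sim\mathcal N(0,2\pi b^{-2}I_p)$ and $\tau$ uniform on $[0,1]$,
- phases $\vartheta_\nu$ uniform on $[0,2\pi]$.

With $\omega=\tau\xi$, define

$$\chi(x)=e^{-4}\sum_\nu a_\nu\cos\big((\omega+\nu)\cdot x+\vartheta_\nu\big),\qquad\rho(\cdot|x)=P(\delta x^j)+\chi(x)\,Q(\delta x^j).$$

By Lemma 13(i), the target is $\gamma(\delta x^j)$, Assumption 2 holds uniformly, and the excess risk is at least $c\int d^2(\tilde f,f^*)\,dx$. It suffices to bound the average of this integral over the random law.

Fix the test point $x$, the training inputs and the weights $\alpha\ne0$. For $\beta\in\mathbb C^n$ define the seminorm

$$\|\beta\|_\omega^2=\sum_\nu a_\nu^2\Big|\sum_i\beta_ie^{\mathrm i(\omega+\nu)\cdot(x_i-x)}\Big|^2.$$

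For real $\beta$, averaging over the phases gives

$$\mathbb E_\vartheta\Big(\sum_i\beta_i\chi(x_i)\Big)^2=\tfrac12e^{-8}\|\beta\|_\omega^2.\tag{9}$$

Put $B_j(\omega)=\|(\alpha_i(x_i^j-x^j))_i\|_\omega$ and $H(\omega)^2=|\alpha|^2+\|\alpha\|_0^2+\|\alpha\|_\omega^2$, where $\|\cdot\|_0$ is the seminorm at $\omega=0$. Differentiation and the Cauchy–Schwarz inequality give $|\partial_j\log H|\le B_j/H$.

**Step 1: Smooth multipliers.** For $\varphi\in C^4[0,1]$,

$$\|(\varphi(x_i^j)\beta_i)_i\|_\omega\le Cp\,\|\varphi\|_{C^4}\|\beta\|_\omega.\tag{10}$$

To see this, extend $\varphi$ to a $2\pi$-periodic function with $\sum_r(1+r^2)|\hat\varphi_r|\le C\|\varphi\|_{C^4}$. Multiplication by $e^{\mathrm irx_i^j}$ shifts $\nu_j$ by $r$. This changes each $a_\nu$ by a factor of at most $2(1+pr^2)$. The triangle inequality gives (10).

**Step 2: The first-order condition.** Put $t=\delta x^j$, $t_i=\delta x_i^j$, $v=\sum_i\alpha_i\mathbf e_{y_i}$ and $Z=l(t)\cdot v$. The objective in (1) is $\sum_sv_sd^2(\cdot,s)$, and its Hessian on $U$ has norm at most $C|v|$. If $\tilde f(x)\in U$, its gradient vanishes at $\tilde f(x)$. Otherwise $d(\tilde f(x),\gamma(t))\ge3\epsilon$. In both cases,

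$$|Z|\le C\,|v|\,d(\tilde f(x),\gamma(t)).\tag{11}$$

Now fix $j$ and $\omega$, and take expectations over the phases and the outputs. Write $Z=Z_0+Z_1+Z_2$, where

$$Z_0=\sum_i\alpha_i\,l(t)\cdot P(t_i),\qquad Z_1=\sum_i\alpha_i\,\chi(x_i)(t_i-t)\,G(t,t_i).$$

The term $Z_0$ is constant and $Z_1$ is centered. Given the phases, $Z_2$ is a sum of independent centered terms bounded by $C|\alpha_i|$. The three terms are therefore orthogonal.

Lemma 13(ii) gives $\mathbb EZ_2^2\ge c|\alpha|^2$. Equation (9), together with (10) for $\varphi=1/G(t,\delta\,\cdot)$, gives $\mathbb EZ_1^2\ge c\delta^2p^{-2}B_j^2$.

We also have $\mathbb EZ_2^4\le C|\alpha|^4$. Moreover $\mathbb EZ_1^4\le3(\mathbb EZ_1^2)^2$, because $Z_1$ is a sum of cosines with independent uniform phases. Thus $\mathbb EZ^4\le C(\mathbb EZ^2)^2$, and Hölder's inequality yields

$$(\mathbb E|Z|)^2\ge c\,\mathbb EZ^2\ge c\,\delta^2p^{-2}\big(|\alpha|^2+B_j^2\big).$$

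Decompose $v$ in the same way. Using $|\sum_i\beta_i|\le\|\beta\|_0$, (9) and (10), we get $\mathbb E|v|^2\le Cp^2H^2$. Apply the Cauchy–Schwarz inequality to (11), and then average over $j$:

$$\mathbb E\big[d^2(\tilde f(x),f^*(x))\,\big|\,\omega\big]\ge c\,\delta^2p^{-5}\,\Psi(\omega),\qquad\Psi=\frac{|\alpha|^2}{H^2}+|\nabla\log H|^2.\tag{12}$$

**Step 3: The design.** Let $K_{ii'}=\mathbb E_\xi e^{\mathrm i\xi\cdot(x_i-x_{i'})}=e^{-\pi|x_i-x_{i'}|^2/b^2}$. For $i'\neq i$ we have $\mathbb E[K_{ii'}|x_i]\le b^p$. Since $e^s\le1+2s$ on $[0,1]$, it follows that $\mathbb E\exp\sum_{i'\ne i}K_{ii'}\le e^{2nb^p}$.

By a union bound, with probability at least $\frac12$ over the inputs, every row sum of $K$ is at most

$$1+2nb^p+\log(2n)\le Cpb^{-2}.$$

Here we used $nb^p=b^{-2}$ and $\log n\le\frac{p+2}2b^{-2}$. This is the only property of the design that we need, and it also holds for the grid $i/n$ when $p=1$.

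On this event $\|K\|\le Cpb^{-2}$, and therefore $\mathbb E_\xi\|\alpha\|_\xi^2\le Cpb^{-2}|\alpha|^2$. Put $T=C'pb^{-2}\ge1$ with $C'$ large. By Markov's inequality, with probability at least $\frac12$ over $\xi$,

$$\|\alpha\|_\xi^2\le T|\alpha|^2\qquad\text{and}\qquad|\xi|^2\le T.$$

**Step 4: Bias or variance.** Fix such a $\xi$, and consider $H^2$ on the segment from $0$ to $\xi$.

If its maximum is at least $\frac32$ times its minimum, the Cauchy–Schwarz inequality gives $\int_0^1|\nabla\log H(\tau\xi)|^2d\tau\ge c/T$.

Otherwise $H(0)^2\le\frac32H(\xi)^2$, which implies $\|\alpha\|_0^2\le|\alpha|^2+3\|\alpha\|_\xi^2\le4T|\alpha|^2$. Then $H^2\le\frac32H(0)^2\le14T|\alpha|^2$ along the whole segment.

In both cases $\int_0^1\Psi(\tau\xi)\,d\tau\ge c/T$. Insert this in (12), and average over $\xi$, the inputs, the weights and $x$. The average excess risk is at least $c\,\delta^2p^{-6}b^2$, so some law in the family satisfies the stated bound. ∎

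## D Proof of Proposition 7

We use the Fourier argument of [4]. For $S\subseteq\{1,\dots,p\}$ with $|S|=m$, put

$$\chi_S=\prod_{j\in S}x^j,\qquad t_S=\frac1m\sum_{j\in S}x^j,\qquad f_S=\frac{\chi_S\,(2+t_S)}4.$$

The values of $t_S$ and $f_S$ determine each other, by a correspondence that depends only on $m$. Choose an embedded curve $\iota$ that sends each of the $m+1$ values of $f_S$ to the corresponding point $(t_S/2,0,0)$. Let $y\in\{\pm1\}$ have conditional mean $f_S(x)$. The target is $f_S$, and its image under $\iota$ is linear in $x$, with norm at most $\sqrt p$.

Write a query as $\varphi_0(x)+y\varphi_1(x)$, where $|\varphi_1|\le1$, and answer it with $\mathbb E\varphi_0$. This answer is valid for $S$ unless $|\mathbb E\varphi_1f_S|>\zeta$. We have

$$f_S=\frac12\chi_S+\frac1{4m}\sum_{j\in S}\chi_{S\setminus\{j\}}.$$

An invalid answer therefore requires a Fourier coefficient of $\varphi_1$ of modulus greater than $\zeta$, at $S$ or at some $S\setminus\{j\}$. By Parseval's identity, each query is invalid for at most $p\zeta^{-2}$ sets $S$.

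For all the sets that remain after $Q$ queries, the algorithm returns the same function, which is bounded by $1$. Excess risk below $1/16$ forces its Fourier coefficient at $S$ to exceed $1/4$. This can happen for at most $16$ sets. Hence $\binom pm\le Qp\zeta^{-2}+16$. ∎
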